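# On Consistency of the Nearest Neighbor Density Estimator for *m*-AANA Samples: A Counterexample and a Short Proof under Decay Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Liu, Wu, Wang and Zhu (2023) stated five consistency theorems for the nearest neighbor density estimator based on $m$-asymptotically almost negatively associated ($m$-AANA) samples. We show that all five are false as stated. For every $k_n=o(n)$, there is an identically distributed, nonstationary AANA sample with a Lipschitz density for which the estimator is not weakly consistent. We then give a short proof of the five conclusions under added decay conditions on the mixing coefficients $q(n)$. These conditions hold if $q(n)=O(n^{-3/2})$, which covers all strictly stationary $m$-AANA samples. For the three pointwise theorems, $\sum q(n)<\infty$ suffices. For weak consistency, the added condition is $\sum_{\sqrt n<i\le n}q(i)=o(k_n)$, and $o$ cannot be replaced by $O$.

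**Keywords:** nearest neighbor estimator; $m$-AANA samples; consistency; comparison inequality; counterexample

**MSC:** 62G05; 60E15

## 1. Introduction

Let $X_1,X_2,\dots$ be real random variables with a common density $f$. Given integers $1\le k_n\le n$, let $a_n(x)$ be the distance from $x$ to the $k_n$-th closest of $X_1,\dots,X_n$. Loftsgaarden and Quesenberry [1] proposed estimating $f(x)$ by

$$f_n(x)=\frac{k_n}{2na_n(x)}.$$

For independent samples, Moore and Yackel [2] derived consistency from that of fixed-bandwidth estimators, and Devroye and Wagner [3] proved strong uniform consistency. Yang [4] treated negatively associated (NA) samples, Wang and Hu [5] treated widely orthant dependent samples, and Gao et al. [6] studied nearest neighbor distances under strong mixing. The closest works to ours are those of Wu and Wang [7] on AANA samples and Liu et al. [8] on $m$-AANA samples. The following notion is due to Chandra and Ghosal [9] for $m=1$ and to Nam et al. [10] in general.

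**Definition 1.** *The sequence $\{X_n\}$ is $m$-AANA, with nonnegative mixing coefficients $q(n)\to0$, if*

$$\operatorname{Cov}\big(g_1(X_n),g_2(X_{n+m},\dots,X_{n+l})\big)\le q(n)\big[\operatorname{Var}g_1(X_n)\,\operatorname{Var}g_2(X_{n+m},\dots,X_{n+l})\big]^{1/2}$$

*for all $n,l\ge m$ and all coordinatewise nondecreasing $g_1,g_2$ for which the variances are finite. For $m=1$ it is called AANA.*

Theorems 1–5 of [8] assert weak consistency, complete consistency, uniform complete consistency and two convergence rates. When $k_n^2/(n\log n)\to\infty$, none of them asks more of the coefficients than $q(n)\to0$.

**These theorems cannot be proved at their stated strength, because they are false.** Section 4 gives one sample that satisfies the hypotheses of all five and violates every conclusion. The error lies in the Bernstein inequality on which they rest, Lemma 3 of [8], which is quoted there from [7]. Our comments on [7] concern only that quotation.

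We therefore prove corrected theorems, each with an explicit condition on

$$\rho_n=\sum_{\sqrt n<i\le n}q(i).$$

The proof needs one comparison with independent Bernoulli variables and one deterministic observation about $a_n(x)$. Its only outside ingredient, apart from textbook facts, is Hoeffding's inequality.

The comparison adapts Shao's theorem for NA variables [11], using Lindeberg's method of replacing one variable at a time. Squared positive parts were used as test functions for tail bounds by Bentkus [12], among others. The point here is that, for this test function, each replacement costs at most $q(i)$ in $L^2$ norm. The passage from $f_n$ to interval counts is classical [2,4], and the splitting into residue classes is as in [8].

Section 2 contains the lemmas and Section 3 the corrected theorems. The counterexamples are in Section 4, the remaining proofs in Section 5, and a summary in Section 6. We write $F$ for the common distribution function and $F_j(z)=j^{-1}\sum_{i\le j}I(X_i\le z)$. We also put $\log x=\max\{1,\ln x\}$ and $\tau_n=\sqrt{n\log n}/k_n$. Positive constants $C$ do not depend on $n$ and may change from line to line.

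## 2. Preliminary Lemmas

For $p\in[0,1]$ and $y\in\{0,1\}^r$, let $M(y)=\max_{0\le j\le r}\sum_{i\le j}(y_i-p)$. Hoeffding's inequality in maximal form ([13], Theorem 1 and (2.17)) states that, if $Y^*$ has independent Bernoulli$(p)$ coordinates, then

$$P(M(Y^*)\ge v)\le e^{-2v^2/r},\qquad v>0.\tag{1}$$

**Lemma 1.** *Let $Y_1,\dots,Y_r$ be Bernoulli$(p)$ variables and let $q_1,\dots,q_r\ge0$. Suppose that, for each $i<r$ and each coordinatewise nondecreasing $g$,*

$$\operatorname{Cov}\big(Y_i,g(Y_{i+1},\dots,Y_r)\big)\le q_i\big[\operatorname{Var}Y_i\,\operatorname{Var}g(Y_{i+1},\dots,Y_r)\big]^{1/2}.$$

*Then, for $s>0$,*

$$P(M(Y)\ge2s)\le\frac r{s^2}e^{-2s^2/r}+\frac2{s^2}\Big(\sum_{i=1}^rq_i\Big)^2.$$

**Proof.** Take $Y^*$ as in (1), independent of $Y$. Put $G(y)=(M(y)-s)_+$ and

$$u_i=\|G(Y_1^*,\dots,Y_i^*,Y_{i+1},\dots,Y_r)\|_2,\qquad0\le i\le r.$$

Fix $i\ge1$. Let $A$ and $B$ be the values of $G$ at this vector when its $i$-th coordinate is set to $1$ and $0$, respectively, and let $\Delta=A^2-B^2$. Since $0\le B\le A\le B+1$, we have $0\le\Delta\le2A$. Since $Y_i^*$ is independent of $(A,B)$,

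$$u_{i-1}^2-u_i^2=E[(Y_i-p)\Delta],\qquad u_i^2\ge pEA^2.$$

With the first $i-1$ coordinates fixed, $M(y)=\max\{c_1,c_2+y_i+w\}$. Here $c_1,c_2$ are constants, and $w=\max_{i\le j\le r}\sum_{i<l\le j}(y_l-p)$ is nondecreasing in the later coordinates. Hence $G^2$ is a convex function of $y_i+w$, so its increment $\Delta$ is nondecreasing in $Y_{i+1},\dots,Y_r$.

Apply the hypothesis conditionally on $Y_1^*,\dots,Y_{i-1}^*$, and then use Jensen's inequality. This gives

$$u_{i-1}^2-u_i^2\le q_i\sqrt p\,\|\Delta\|_2\le2q_i\sqrt p\,\|A\|_2\le2q_iu_i.$$

For $i=r$ the left side is zero. Thus $u_{i-1}\le u_i+q_i$ for every $i$, and $u_0\le u_r+\sum q_i$. By (1),

$$u_r^2\le\int_0^\infty2v\,e^{-2(s+v)^2/r}\,dv\le\frac r2e^{-2s^2/r}.$$

The lemma follows from $P(M(Y)\ge2s)\le u_0^2/s^2$. □

Next, put

$$R_n(z)=\max_{1\le j\le n}j|F_j(z)-F(z)|,\qquad H_n(t)=\exp\Big\{-\frac{t^2}{32m^2n}\Big\}+\frac{\rho_n^2}{t^2}.$$

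**Lemma 2.** *Let $\{X_n\}$ be $m$-AANA with a common density. For $n\ge m^2$, $t>0$ and $z\in\mathbb R$,*

$$P(R_n(z)\ge t)\le CH_n(t),\qquad P\Big(\sup_zR_n(z)\ge t\Big)\le C\,\frac nt\,H_n(t),$$

*where $C$ depends only on $m$.*

**Proof.** For the first inequality, we show that

$$P(R_n(z)\ge t)\le8m^3\exp\Big\{-\frac{t^2}{8m^2n}\Big\}+\frac{64m^2\rho_n^2}{t^2}.\tag{2}$$

We may assume $t\ge2\sqrt n$, since otherwise the right side exceeds $1$. The indices $i\le\sqrt n$ then contribute at most $t/2$ to $R_n(z)$.

Split the other indices into residue classes modulo $m$. Along each class, both $I(X_i>z)$ and $I(X_i\le z)$ satisfy the hypothesis of Lemma 1 with coefficients $q(i)$. For the second family, change the sign of both functions in Definition 1. If $R_n(z)\ge t$, then $M\ge t/(2m)$ for one of these at most $2m$ families. Lemma 1 with $s=t/(4m)$ gives (2), because $r\le n$ and $n/s^2\le4m^2$.

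For the second inequality, let $K=\lceil2n/t\rceil$ and choose $z_l$ with $F(z_l)=l/K$ for $1\le l<K$. Monotonicity of $F_j$ and $F$ gives $\sup_zR_n(z)\le\max_lR_n(z_l)+t/2$, where an empty maximum is zero. Apply (2) with $t/2$ at these fewer than $2n/t$ points. □

**Lemma 3.** *Let $x\in\mathbb R$ and $\varepsilon>0$. Suppose that*

$$|f(y)-f(x)|\le\frac\varepsilon4\quad\text{whenever}\quad|y-x|\le\frac{k_n}{n\max\{f(x),\varepsilon\}}.\tag{3}$$

*Then there are at most four nonrandom points such that, if $|f_n(x)-f(x)|>\varepsilon$, one of these points $z$ satisfies*

$$n|F_n(z)-F(z)|\ge\frac{k_n\varepsilon}{8(f(x)+\varepsilon)}.\tag{4}$$

**Proof.** Write $v=f(x)$ and $h_\pm=k_n/[2n(v\pm\varepsilon/2)]$, where $h_-$ is used only if $v>\varepsilon$. Both radii lie in the range covered by (3). Let $N(h)$ count the observations in $(x-h,x+h]$.

If $f_n(x)>v+\varepsilon$, then $a_n(x)<h_+$, so

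$$N(h_+)\ge k_n,\qquad\text{while}\qquad EN(h_+)\le k_n\frac{v+\varepsilon/4}{v+\varepsilon/2}.$$

If $f_n(x)<v-\varepsilon$, then $v>\varepsilon$ and $a_n(x)>h_-$, so

$$N(h_-)<k_n,\qquad\text{while}\qquad EN(h_-)\ge k_n\frac{v-\varepsilon/4}{v-\varepsilon/2}.$$

In either case the count differs from its mean by at least $k_n\varepsilon/[4(v+\varepsilon)]$. Hence (4) holds at one endpoint of the corresponding interval. □

## 3. Main Results

Throughout this section, $\{X_n\}$ is $m$-AANA with common density $f$. Theorems 1–5 are numbered as in [8], and the conditions on $\rho_n$ are the added hypotheses. The first theorem gives weak consistency.

**Theorem 1.** *Suppose that $k_n/n\to0$, $k_n^2/n\to\infty$ and $\rho_n=o(k_n)$. Then $f_n(x)\to f(x)$ in probability at every continuity point $x$ of $f$.*

The next two theorems give complete consistency and its rate. Here and below, an almost sure bound is meant for all large $n$.

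**Theorem 2.** *Suppose that $k_n/n\to0$, that $\sum_n e^{-\gamma k_n^2/n}<\infty$ for every $\gamma>0$, and that $\sum_n\rho_n^2/k_n^2<\infty$. Then, for every continuity point $x$ and every $\varepsilon>0$,*

$$\sum_nP(|f_n(x)-f(x)|>\varepsilon)<\infty.$$

*In particular, $f_n(x)\to f(x)$ a.s.*

**Theorem 3.** *Suppose that $f(x)>0$ and that $|f(y)-f(x)|\le L|y-x|$ for $y$ near $x$. Let $k_n=O(n^{3/4}\log^{1/4}n)$, $\tau_n\to0$ and $\sum_n\rho_n^2/(n\log n)<\infty$. Then, for all large $D$,*

$$\sum_nP(|f_n(x)-f(x)|>D\tau_n)<\infty.$$

*In particular, $|f_n(x)-f(x)|\le D\tau_n$ a.s.*

The uniform versions are as follows.

**Theorem 4.** *Suppose that $f$ is uniformly continuous, $k_n/n\to0$, $k_n^2/(n\log n)\to\infty$ and $\sum_nn\rho_n^2/k_n^3<\infty$. Then, for every $\varepsilon>0$,*

$$\sum_nP\Big(\sup_x|f_n(x)-f(x)|>\varepsilon\Big)<\infty.$$

*In particular, $\sup_x|f_n(x)-f(x)|\to0$ a.s.*

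**Theorem 5.** *Suppose that $f$ is Lipschitz on $\mathbb R$. Let $k_n=O(n^{2/3}\log^{1/3}n)$, $\tau_n\to0$ and $\sum_n\rho_n^2/(n^{1/2}\log^{3/2}n)<\infty$. Then, for all large $D$,*

$$\sum_nP\Big(\sup_x|f_n(x)-f(x)|>D\tau_n\Big)<\infty.$$

*In particular, $\sup_x|f_n(x)-f(x)|\le D\tau_n$ a.s.*

The almost sure conclusions also hold under a single growth condition.

**Theorem 6.** *The almost sure conclusions of Theorems 3–5 remain true if the series condition on $\rho_n$ is replaced by $\rho_n=O(n^{1/4})$. The same holds for Theorem 2, provided $k_n^2/(n\log n)\to\infty$.*

In the following cases, the statements of [8] are recovered.

**Corollary 1.**

1. *If $\sum q(n)^2<\infty$, then Theorem 1 of [8] holds as stated.*
2. *If $\sum q(n)<\infty$, then Theorems 1–3 of [8] hold as stated, and so do the almost sure conclusions of its Theorems 4 and 5.*
3. *If $q(n)=O(n^{-3/2})$, or if the sample is strictly stationary, then Theorems 1–5 of [8] hold as stated.*

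**Remark 1.** Let $\chi_n=1+\sum_{i<n}q(i)$. Theorem 1 of [8] assumes $\chi_ne^{-\gamma k_n^2/n}\to0$, and Theorem 2 of [8] assumes $\sum_n\chi_ne^{-\gamma k_n^2/n}<\infty$, for all $\gamma>0$. The factor $\chi_n$ is not needed in our versions.

## 4. Counterexamples

In the samples below, a hidden coin decides whether all the observations avoid a shrinking interval. A single late observation reveals little about the coin, so the sequence is AANA. The estimator, however, detects the gap.

Take the Lipschitz density

$$f(y)=\tfrac14\min\{1,(3-|y|)_+/2\}.$$

It equals $1/4$ on $[-1,1]$ and gives mass $1/4$ to each side of that interval. Let $\delta_i\in(0,1/4]$ and $p_i\in(0,1]$ be nonincreasing, with $\delta_i\to0$, and put

$$b_i(y)=\tfrac14\big[I(\delta_i<|y|\le2\delta_i)-I(|y|\le\delta_i)\big].$$

Let $W=(\sigma,V,Z)$ have independent components, where $\sigma$ is a fair sign and $V$ is uniform on $(0,1)$. For $Z$ we consider two cases.

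**Case 1.** $Z=0$.

**Case 2.** $Z$ is uniform on $[-1/2,1/2]$.

Given $W$, let the $X_i$ be independent with densities

$$f(y)+\sigma I(V\le p_i)\,b_i(y-Z).\tag{5}$$

These are densities because the perturbation has integral zero, is supported in $[-1,1]$, and is bounded by $1/4$. Averaging over $\sigma$ shows that each $X_i$ has density $f$.

**Lemma 4.** *The sequence $\{X_i\}$ is AANA, and hence $m$-AANA for every $m$. One may take $q(i)=2\delta_i\sqrt{p_i}$ in Case 1 and $q(i)=4\delta_i^{3/2}\sqrt{p_i}$ in Case 2. Moreover, whenever $\delta_n\ge4k_n/n$,*

$$P(f_n(Z)\le1/8)\ge p_n/2,\qquad\text{while}\qquad f(Z)=1/4.\tag{6}$$

**Proof.** Let $g$ be nondecreasing with $\operatorname{Var}g(X_i)<\infty$, and put $\Omega=g(1)-g(-1)$. If $X'$ is an independent copy of $X_i$, then

$$\operatorname{Var}g(X_i)=\tfrac12E\big(g(X_i)-g(X')\big)^2\ge\Omega^2/16.\tag{7}$$

Put $\eta=E[g(X_i)\mid W]-Eg(X_i)$. For any square integrable function $\Psi$ of the later observations, conditional independence gives

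$$\operatorname{Cov}(g(X_i),\Psi)=\operatorname{Cov}(\eta,\Psi)\le\|\eta\|_2(\operatorname{Var}\Psi)^{1/2}.\tag{8}$$

The positive and negative parts of $b_i$ each have mass $\delta_i/2$. Therefore

$$|\eta|\le I(V\le p_i)\frac{\delta_i}2\,\omega,\qquad\text{where}\quad\omega=g(Z+2\delta_i)-g(Z-2\delta_i)\in[0,\Omega].$$

In Case 1, this gives $\|\eta\|_2\le\sqrt{p_i}\,\delta_i\Omega/2$. In Case 2,

$$E\omega=\int_{1/2-2\delta_i}^{1/2+2\delta_i}g(y)\,dy-\int_{-1/2-2\delta_i}^{-1/2+2\delta_i}g(y)\,dy\le4\delta_i\Omega.$$

Hence $E\omega^2\le4\delta_i\Omega^2$ and $\|\eta\|_2\le\sqrt{p_i}\,\delta_i^{3/2}\Omega$. Together with (7) and (8), these bounds give the stated coefficients.

On the event $\{\sigma=1,\ V\le p_n\}$, which has probability $p_n/2$, the density (5) vanishes on $[Z-\delta_n,Z+\delta_n]$ for every $i\le n$. Almost surely on this event, $a_n(Z)\ge\delta_n$, and so $f_n(Z)\le k_n/(2n\delta_n)\le1/8$. □

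**Theorem 7.** *For every sequence $k_n=o(n)$, there is an AANA sample with the above density $f$ such that*

$$P\big(|f_n(0)-f(0)|\ge1/8\big)\ge1/2\quad\text{for all large }n.$$

*Consequently, Theorems 1–5 and Corollaries 1–4 of [8] are false.*

**Proof.** Apply Lemma 4 in Case 1 with $p_n=1$ and $\delta_n=\min\{1/4,\sup_{j\ge n}4k_j/j\}$. This proves the first assertion.

Now take $k_n=\lfloor n^{3/5}\rfloor$. The density is Lipschitz and $f(0)>0$. Since $\chi_n=O(n)$ and $k_n^2/n\sim n^{1/5}$, both conditions quoted in Remark 1 hold. The remaining conditions on $k_n$ in Theorems 1–5 and Corollaries 1 and 2 of [8] hold as well. Each conclusion would imply $f_n(0)\to f(0)$ in probability, which fails. For Corollaries 3 and 4, use the sequences $k_n$ prescribed there. □

**Remark 2.** Lemma 3 of [8] asserts that centered AANA variables with $|\xi_i|\le1$ satisfy

$$P\Big(\Big|\sum_{i\le n}\xi_i\Big|\ge t\Big)\le C\chi_n\exp\Big\{-\frac{t^2}{2\sum_{i\le n}E\xi_i^2+2t/3}\Big\}.$$

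To see directly that this fails, take Case 1 with $p_i=1$ and $\delta_i=i^{-1/5}/4$. Both sequences $\xi_i^\pm=I(X_i\le\pm\delta_i)-F(\pm\delta_i)$ are AANA. Almost surely on $\{\sigma=1\}$,

$$\sum_{i\le n}(\xi_i^--\xi_i^+)=\sum_{i\le n}\delta_i/2\ge n^{4/5}/8.$$

For $t=n^{4/5}/16$, the two tail probabilities therefore add up to at least $1/2$, whereas the asserted bound tends to zero.

**Remark 3.** The same construction tests our added conditions. Let $k_n=\lfloor n^\alpha\rfloor$ with $1/2<\alpha<1$, and let $\delta_n=\min\{1/4,4n^{\alpha-1}\}$. Lemma 4 gives Table 1.

**Table 1.** Failures implied by (6).

| Row | Case | $p_n$ | Order of $q(n)$ | Property that fails |
|---|---|---|---|---|
| (a) | 1 | $1$ | $n^{\alpha-1}$ | weak consistency at $0$ |
| (b) | 1 | $1/n$ | $n^{\alpha-3/2}$ | complete consistency at $0$ |
| (c) | 2 | $1/n$ | $n^{3\alpha/2-2}$ | uniform complete consistency |
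| (d) | 2 | $1$ | $n^{3(\alpha-1)/2}$ | uniform consistency in probability |

In (a), $\rho_n\asymp k_n$, so $o$ cannot be replaced by $O$ in Theorem 1. In (b), and in (c) with $\alpha>2/3$, the series in Theorems 2 and 4, respectively, have terms of order $1/n$. In (c) with $\alpha<2/3$, the coefficients are summable. Thus summability alone does not restore the complete convergence in Theorems 4 and 5 of [8]. In (d), $\rho_n\asymp n^{(3\alpha-1)/2}$, and letting $\alpha\downarrow1/2$ shows that the exponent $1/4$ in Theorem 6 cannot be raised.

## 5. Proof of the Main Results

Each proof checks (3) and inserts the threshold (4) into Lemma 2. The almost sure statements in Theorems 2–5 then follow from the Borel–Cantelli lemma.

**Proof of Theorems 1 and 2.** Fix $\varepsilon>0$. Since $f$ is continuous at $x$ and $k_n/n\to0$, condition (3) holds for large $n$. The threshold in (4) is a constant multiple of $k_n$. Hence Lemmas 2 and 3 give, for some $\gamma>0$,

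$$P(|f_n(x)-f(x)|>\varepsilon)\le C\big(e^{-\gamma k_n^2/n}+\rho_n^2/k_n^2\big).$$

This bound tends to zero in Theorem 1 and is summable in Theorem 2. □

**Remark 4.** For Theorem 1 alone, Lemmas 1 and 2 can be replaced by a variance recursion in the manner of [9]. In the setting of Lemma 1, put $v_i=\|\sum_{l\ge i}(Y_l-p)\|_2$ and $v_{r+1}=0$. Then

$$v_i^2\le\tfrac14+q_iv_{i+1}+v_{i+1}^2\le\tfrac14+(v_{i+1}+q_i/2)^2.$$

Backward induction, using $\sqrt{1/4+(a+b)^2}\le\sqrt{1/4+a^2}+b$ for $a,b\ge0$, yields $v_1\le(\sqrt r+\sum q_i)/2$. Splitting the indices as in Lemma 2 gives

$$\sup_z\|n(F_n(z)-F(z))\|_2\le(1+m/2)\sqrt n+\rho_n/2=o(k_n).$$

Chebyshev's inequality and Lemma 3 finish the proof.

**Proof of Theorem 3.** Take $\varepsilon=D\tau_n$. For large $n$, condition (3) follows from $Lk_n/(nf(x))\le D\tau_n/4$, that is, from

$$4Lk_n^2\le Df(x)\,n^{3/2}\log^{1/2}n.$$

This holds when $D$ is large. Once $D\tau_n\le1$, the threshold in (4) is at least $D\sqrt{n\log n}/[8(f(x)+1)]$. For large $D$, Lemma 2 therefore gives the summable bound

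$$P(|f_n(x)-f(x)|>D\tau_n)\le C\Big(n^{-3}+\frac{\rho_n^2}{n\log n}\Big).\qquad\square$$

**Proof of Theorem 4.** A uniformly continuous density is bounded; let $T=\sup f$. Fix $\varepsilon>0$. The radius in (3) is at most $k_n/(n\varepsilon)\to0$, so for large $n$ condition (3) holds at every $x$. The threshold in (4) is at least $k_n\varepsilon/[8(T+\varepsilon)]$. The uniform part of Lemma 2 gives, for some $\gamma>0$,

$$P\Big(\sup_x|f_n(x)-f(x)|>\varepsilon\Big)\le C\Big(ne^{-\gamma k_n^2/n}+\frac{n\rho_n^2}{k_n^3}\Big).$$

Both terms are summable by hypothesis. □

**Proof of Theorem 5.** Let $L$ be the Lipschitz constant, let $T=\sup f<\infty$, and take $\varepsilon=D\tau_n$. Condition (3) holds at every $x$ if $Lk_n/(n\varepsilon)\le\varepsilon/4$, that is, if

$$4Lk_n^3\le D^2n^2\log n.$$

This holds when $D$ is large. For large $n$, the threshold in (4) is at least $D\sqrt{n\log n}/[8(T+1)]$. For large $D$, Lemma 2 therefore gives the summable bound

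$$P\Big(\sup_x|f_n(x)-f(x)|>D\tau_n\Big)\le C\Big(n^{-2}+\frac{\rho_n^2}{n^{1/2}\log^{3/2}n}\Big).\qquad\square$$

**Proof of Theorem 6.** By Lemma 2 and $\rho_n=O(n^{1/4})$,

$$P\Big(\sup_zR_n(z)\ge8m\sqrt{n\log n}\Big)\le C\big(n^{-1}+\log^{-3/2}n\big).$$

This bound is summable along $n=2^j$. Since $R_n(z)$ is nondecreasing in $n$, almost surely

$$\sup_zR_n(z)<16m\sqrt{n\log n}\quad\text{for all large }n.$$

In each of the preceding proofs, the threshold in (4) eventually exceeds this quantity, either because $k_n^2/(n\log n)\to\infty$ or because $D$ is large. Lemma 3 gives the conclusions. □

**Proof of Corollary 1.** For part 1, the Cauchy–Schwarz inequality gives $\rho_n=O(\sqrt n)=o(k_n)$.

For part 2, let $Q=\sum q(i)$. Since $\rho_n\le Q$, Theorems 1 and 6 apply. Also,

$$\sum_n\frac{\rho_n^2}{n\log n}\le Q\sum_iq(i)\sum_{i\le n<i^2}\frac1{n\log n}\le2Q^2,$$

which is the condition of Theorem 3. It also controls those terms of $\sum\rho_n^2/k_n^2$ for which $k_n^2\ge n\log n$. Under the hypotheses of Theorem 2 of [8], all other large $n$ satisfy $n\le k_n^2<n\log n$. For these $n$,

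$$\rho_n^2/k_n^2\le Q^2/n\le Q^2e^{-k_n^2/n},$$

which is summable. Hence Theorem 2 applies.

For part 3, $q(n)=O(n^{-3/2})$ is summable and gives $\rho_n=O(n^{-1/4})$. The series in Theorem 5 therefore converges. So does the series in Theorem 4, since there $k_n^2\ge n\log n$ eventually. Finally, for a strictly stationary sample, the covariance and variances in Definition 1 do not depend on $n$. Letting $n\to\infty$ shows that one may take $q\equiv0$. □

## 6. Conclusions

The $m$-AANA property alone does not make the nearest neighbor estimator consistent, so Theorems 1–5 of [8] need an additional hypothesis. Under the conditions on $\rho_n$ in Section 3, all five conclusions follow from Lemmas 1–3, with the rates stated in [8]. The condition for weak consistency is sharp in the sense of Remark 3. We do not claim that the series conditions in Theorems 3 and 5, or the exponent $3/2$ in Corollary 1, are optimal.
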